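\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dMC}{\operatorname{dMC}}
\newcommand{\dIMC}{\operatorname{dIMC}}
\newcommand{\wdMC}{\operatorname{wdMC}}
\newcommand{\pMC}{\operatorname{pMC}}
\newcommand{\cdMC}{\widetilde{\operatorname{dMC}}}

\title{Optimal Auditability and the Path Distance to Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derhake, Devic, Hansen, Liu and Sharan asked for a multicalibration error metric whose local minima are global and which is Lipschitz in the ground truth. Their main theorem shows that, on a finite domain, the continuized distance to multicalibration $\cdMC$ has both properties. However, auditing it takes a number of samples exponential in the number of groups $k$.

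We extend their theorem to a one-parameter family of \emph{path distances}, defined on arbitrary domains. Every member dominates the worst-group distance to calibration, has no spurious local minima, and is $1$-Lipschitz in the ground truth. One end of the family recovers $\cdMC$. The other end can be tested to accuracy $\eps$ with $\Theta(\eps^{-2}\log k+\eps^{-5/2}\sqrt{\log k})$ samples, and no metric that dominates the worst-group error and vanishes at the ground truth can do better. We determine the sample complexity of testing every member up to a constant factor. For $\cdMC$ itself it is $\Theta(\ell^{2/3}\eps^{-2}+\ell^{1/2}\eps^{-5/2})$, where $\ell$ is the number of cells cut out by the groups. The earlier bounds left the dependence on $\ell$ between $\ell^{1/2}$ and roughly $\ell^5$, even for cells of equal mass.
\end{abstract}

\section{Introduction}

A predictor is multicalibrated if it is calibrated on each of several, possibly overlapping, groups \cite{HKRR}. Trained predictors are rarely exactly multicalibrated, so one needs a way to measure their error. For a single group, B{\l}asiok, Gopalan, Hu and Nakkiran \cite{BGHN} proposed the $\ell_1$ distance to the nearest calibrated predictor.

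Derhake, Devic, Hansen, Liu and Sharan \cite{DDHLS} found a defect in each of the two obvious extensions to many groups. The worst-group distance $\wdMC$ has local minima that are not global. The distance $\dMC$ to the nearest multicalibrated predictor is discontinuous in the ground truth. Their main theorem states that a continuized distance $\cdMC$ has neither defect. They also showed that $\cdMC$ cannot be audited with polynomially many samples in the number of groups, and their upper and lower bounds are far apart. This leaves two questions.
\begin{center}\emph{
(1) Does a well-behaved loss landscape force exponential sample complexity?\\
(2) Exactly how many samples does it take to audit $\cdMC$?}
\end{center}
We show that the answer to (1) is no: the two properties can be had with no more samples, up to a constant factor, than are needed to test $\wdMC$. We answer (2) up to a constant factor for the testing problem, and we also improve the known estimator.

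\subsection{Notation and Background}

Let $\CX$ be any measurable space. A sample $(x,y)\sim\CD$ has $x\sim\mu$ and $y\sim\mathrm{Ber}(p^*(x))$. Predictors are measurable maps $\CX\to[0,1]$, identified when they agree almost everywhere, and $\|h\|_1=\E|h(x)|$. Statements about varying $p^*$ hold $\mu$ fixed. The unweighted norms of finite vectors are written $|\cdot|_1$ and $|\cdot|_2$.

A predictor $g$ is \emph{calibrated on} $A\subseteq\CX$ if $\E[\one_A\,(y-g)\,\phi(g)]=0$ for every bounded Borel function $\phi$. Put
\[
e_A(f)=\inf\{\|\one_A(f-g)\|_1 : g\text{ is calibrated on }A\}.
\]
This is $\mu(A)$ times the distance to calibration of $f$ under $\CD|_A$.

Let $\CC$ be a collection of $k$ distinct measurable groups covering $\CX$. A \emph{cell} is a nonempty class of points having the same membership vector $(\one_S(x))_{S\in\CC}$. We write $\ell$ for the number of cells and $\mu_c$ for the mass of a cell $c$. Thus $\ell\le 2^k-1$ and $k\le2^\ell$.

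Let $Z$ be the set of predictors calibrated on every cell; it contains $p^*$. Calibration on $A$ is a linear condition on $\one_A$. By inclusion--exclusion, $Z$ is therefore also the set of predictors calibrated on all groups and all their intersections. The metrics of \cite{DDHLS} are
\begin{align*}
\wdMC(f)&=\max_{S\in\CC}e_S(f), &
\dMC(f)&=\inf\{\|f-g\|_1: g\text{ is calibrated on all }S\in\CC\},\\
\dIMC(f)&=\inf_{g\in Z}\|f-g\|_1=\sum_c e_c(f), &
\cdMC(f)&=\lim_{\delta\to0^+}\ \sup_{\|p-p^*\|_1\le\delta}\dMC_p(f),
\end{align*}
where $\dMC_p$ is computed with ground truth $p$.

\begin{theorem}[{\cite[Theorem 13, Propositions 16 and 20]{DDHLS}}]\label{thm:source}
Let $\CX$ be finite and let $\mu$ have full support. Then $\cdMC=\dIMC$. This metric is $1$-Lipschitz in $p^*$, and its local minima are global. Moreover, for Lebesgue-almost every $p^*$, every predictor calibrated on all $S\in\CC$ lies in $Z$.
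\end{theorem}

The next facts are known on finite domains \cite{BGHN,DDHLS}. Appendix~\ref{app:basic} proves them in general.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $e_A(f)$ is $1$-Lipschitz in $f$, and $e_{A\cup A'}(f)\le e_A(f)+e_{A'}(f)$ for disjoint $A,A'$.
\item[(b)] If $g$ is calibrated on $A$ for ground truth $p$, then some $g'$ calibrated on $A$ for ground truth $p'$ satisfies $\|\one_A(g-g')\|_1\le\|\one_A(p-p')\|_1$. Hence $\wdMC$ is $1$-Lipschitz in $p^*$.
\item[(c)] If the intervals $I_b$ partition $[0,1]$ and have length at most $s$, then
\[
e_A(f)\le s\,\mu(A)+\sum_b\big|\E[\one_A\one\{f\in I_b\}(y-f)]\big|.
\]
\end{enumerate}
\end{lemma}

\paragraph{Auditing.} An auditor sees independent copies of $(f(x),y,(\one_S(x))_{S\in\CC})$. It knows $k$ and $\ell$ but not $\mu$. An \emph{$\eps$-test} for a metric $M$ accepts if $M(f)=0$ and rejects if $M(f)\ge\eps$, each with probability at least $2/3$. Our lower bounds use finite domains, and they hold even if the auditor sees $x$ and knows $f$. Throughout, $\eps$ is at most a small absolute constant, and all implicit constants are absolute.

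\subsection{Summary of Contributions}

\paragraph{A Family of Suitable Metrics.} For $\tau\in[0,1]$ we define the \emph{path distance to multicalibration} $\pMC_\tau$. It charges a continuous repair of $f$ for the worst-group error met along the way and for the distance traveled. Travel within cells of mass below $\tau$ is discounted. Theorem~\ref{thm:landscape} proves both desiderata of \cite{DDHLS} for every $\tau$ and every domain, together with
\[
\wdMC\le\pMC_\tau\le\pMC_0=\dIMC.
\]
The second inequality is an equality whenever all cells have mass at least $\tau$. Through the identity $\cdMC=\dIMC$, the main theorem of \cite{DDHLS} is the case of $\tau=0$ and finite $\CX$.

\paragraph{Optimal Testing.} Put $\Lambda=\ln(ek)$. Theorem~\ref{thm:test} gives matching upper and lower bounds for every $\tau$. At the two ends of the family they read
\[
\cdMC:\quad\Theta\Big(\frac{\ell^{2/3}}{\eps^2}+\frac{\sqrt\ell}{\eps^{5/2}}\Big),
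\qquad\qquad
\pMC_1:\quad\Theta\Big(\frac{\Lambda}{\eps^2}+\frac{\sqrt\Lambda}{\eps^{5/2}}\Big).
\]
For constant $\eps$, the worst case for $\cdMC$ is thus $\Theta(2^{2k/3})$. The previous lower bound was $\Omega(2^{k/2})$ \cite[Proposition 23]{DDHLS}. The metric $\pMC_1$ has the same zero set and the same two properties, and needs only $\Theta(\log k)$ samples.

\paragraph{Estimation.} The estimator of \cite[Proposition 26]{DDHLS} achieves $\hat\theta-\eps\le\cdMC\le4\sqrt{\ell\hat\theta}+\sqrt\eps$. It uses $O(\ell^4\eps^{-2}\mu_{\min}^{-1}\log(\ell/\delta))$ samples for failure probability $\delta$, where $\mu_{\min}\le1/\ell$ is the least cell mass. Theorem~\ref{thm:estimate} achieves $\hat\theta-\eps\le\cdMC\le11\sqrt{\hat\theta+\eps}$ with $O(\ell\eps^{-2}\log(1/\delta))$ samples and no assumption on the masses. It also estimates $\pMC_1$, up to a polynomial gap, from $O(\Lambda\eps^{-2}\log(1/\delta))$ samples.

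\subsection{Related Work}

The closest work is \cite{DDHLS}, and we know of no later improvement of its bounds. For one group, \cite{BGHN} shows that prediction--label samples determine the distance to calibration only up to a quadratic gap. Qiao \cite{Qiao} shows that additive estimation needs a number of samples growing with $|\CX|$, even when $x$ is visible. Gopalan, Stavropoulos, Talwar and Tankala \cite{GSTT} prove a related bound for the upper distance to calibration. For this reason we study testing, and estimation with a gap. Hu, Jambulapati, Tian and Yang \cite{HJTY} test the lower distance to calibration. They also prove lower bounds for the interval and convolved calibration errors, and our $\eps^{-5/2}$ terms come from instances of the same kind. The sample complexity of \emph{learning} a multicalibrated predictor \cite{CLNR} is a different question.

Several of our tools are borrowed. Minimizing the maximum height along a path is the mountain pass construction \cite{AR}, and our minimality proof follows the proof of Ekeland's principle \cite{Eke}. Lemma~\ref{lem:order} is a Steinitz-type rearrangement bound, proved by standard methods. Randomly shifted bins come from \cite{BGHN}, and cumulative residuals are used to measure multicalibration in \cite{Guy}. Our test calls the closeness tester of \cite{DGKPP}. It also uses signed hashing \cite{CCF} and the $\ell_1$--$\ell_2$ $K$-functional, which appears in distribution testing in \cite{BCG}. Our lower bounds combine Paninski's random signs \cite{Pan} with the heavy decoy points of closeness testing \cite{CDVV,DK}.

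\section{Path Distance to Multicalibration Error}

Section~\ref{sec:def} defines the metric and establishes its landscape. Section~\ref{sec:repair} constructs the repair paths on which the auditing results rest.

\subsection{Filling In the Local Minima of $\wdMC$}\label{sec:def}

Fix $\tau\in[0,1]$. Give a cell $c$ the weight $w_c=\min\{1,\mu_c/\tau\}$, with $w_c=1$ if $\tau=0$. Set
\[
\|h\|_w=\sum_cw_c\|\one_ch\|_1,\qquad B=\min\{\ell,1/\tau\}.
\]
We will use that $\mu_c\le w_c\le1$ and $\sum_cw_c^2\le\sum_cw_c\le B$.

\begin{definition}[Path Distance to Multicalibration Error]
A \emph{repair path} for $f$ is a polygonal path of predictors $(f_t)_{t\in[0,1]}$, with finitely many segments, such that $f_0=f$ and $f_1\in Z$. Let $\mathrm{len}_t$ be its length up to time $t$ in the norm $\|\cdot\|_w$. Its \emph{height} at time $t$ is $\wdMC(f_t)+\mathrm{len}_t$. Define
\[
\pMC_\tau(f)=\inf_{\text{repair paths}}\ \max_{t\in[0,1]}\big(\wdMC(f_t)+\mathrm{len}_t\big).
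\]
\end{definition}

In particular, if $\pMC_\tau(f)<\eps$, then $f$ can be deformed into a perfectly multicalibrated predictor while its worst-group error stays below $\eps$.

\begin{theorem}\label{thm:landscape}
For every domain, distribution, cover $\CC$ and $\tau\in[0,1]$, the metric $M=\pMC_\tau$ satisfies the following.
\begin{enumerate}
\item Every local minimum is global. More strongly,
\begin{equation}\label{eq:slope}
\limsup_{g\to f}\frac{M(f)-M(g)}{\|f-g\|_w}\ge1\qquad\text{whenever }M(f)>0.
\end{equation}
\item $M(f)$ is $1$-Lipschitz in $p^*$ and $1$-Lipschitz in $f$, with respect to $\|\cdot\|_1$.
\item $\max\{\wdMC(f),\ \sum_cw_ce_c(f)\}\le M(f)\le\dIMC(f)$.
\item Suppose $\CX$ is finite and $\mu$ has full support. Then $M$ is the pointwise smallest continuous function of $(f,p^*)$ that dominates $\wdMC$ and satisfies \eqref{eq:slope} for every $p^*$.
\end{enumerate}
\end{theorem}

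\begin{proof}
\emph{Part 3.} Any repair path has height $\wdMC(f)$ at time $0$. At time $1$ its height is at least $\|f-f_1\|_w\ge\sum_cw_ce_c(f)$. For the upper bound, take the segment from $f$ to any $g\in Z$. Along it, $\wdMC(f_t)\le(1-t)\|f-g\|_1$ and $\mathrm{len}_t\le t\|f-g\|_1$.

\emph{Part 1.} Let $M(f)>0$, so that $\dIMC(f)>0$. Fix $0<\delta<\dIMC(f)$ and $\eta\in(0,1)$. Let $w_{\min}>0$ be the least weight of a cell of positive mass. Choose a repair path of maximum height at most $M(f)+\eta w_{\min}\delta$. At some time $t$ we have $\|f-f_t\|_1=\delta$, and then $\mathrm{len}_t\ge\|f-f_t\|_w\ge w_{\min}\delta$. The rest of the path is a repair path for $f_t$, so
\[
M(f_t)\le M(f)+\eta w_{\min}\delta-\mathrm{len}_t\le M(f)-(1-\eta)\|f-f_t\|_w.
\]
Letting $\delta,\eta\to0$ proves \eqref{eq:slope}. Hence every local minimum has value $0$.

\emph{Part 2.} Take a repair path of maximum height $H$ for ground truth $p$, and let $\delta=\|p-p'\|_1$. By Lemma~\ref{lem:basic}(b), passing to $p'$ raises its heights by at most $\delta$. The same lemma, applied in each cell, gives a predictor $g'$ calibrated on every cell for $p'$ with $\|f_1-g'\|_1\le\delta$. Append the segment from $f_1$ to $g'$. At a fraction $s$ of the way along it, the height is at most $(1-s)\delta+\mathrm{len}_1+s\delta\le H+\delta$. By symmetry, $M$ is $1$-Lipschitz in the ground truth.

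If instead $\|f'-f\|_1=\delta$, prepend the segment from $f'$ to $f$. Heights on this segment are at most $\wdMC(f)+(1-s)\delta+s\delta\le H+\delta$, and later heights rise by at most $\delta$.

Part 4 is not used below, and is proved in Appendix~\ref{app:minimal}.
\end{proof}

\subsection{Repairing One Cell at a Time}\label{sec:repair}

A predictor can have small worst-group error because the errors of different cells cancel. A repair path must preserve these cancellations. We will repair the cells one by one, in an order that keeps the unrepaired part of each group representative of the whole group. Given an ordering $c_1,\dots,c_\ell$ of the cells, call the sets $T_j=c_1\cup\dots\cup c_j$, for $0\le j\le\ell$, its \emph{prefixes}.

\begin{lemma}\label{lem:path}
For every ordering of the cells,
\[
\pMC_\tau(f)\le\max_{S\in\CC,\ T\text{ a prefix}}e_{S\cap T}(f)+\max_ce_c(f)+\sum_cw_ce_c(f).
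\]
\end{lemma}

\begin{proof}
Fix $\eta>0$ and choose $g\in Z$ with $\|\one_c(f-g)\|_1\le e_c(f)+\eta$ for all $c$. For $j=\ell,\dots,1$, move linearly from $f$ to $g$ on $c_j$. The total length is at most $\sum_cw_c(e_c(f)+\eta)$. During step $j$, the current predictor $h$ equals $f$ on $T_{j-1}$ and equals $g$ outside $T_j$. The set $S\setminus T_{j-1}$ is a union of cells, so $g$ is calibrated on it. By Lemma~\ref{lem:basic}(a),
\[
e_S(h)\le e_{S\cap T_{j-1}}(f)+e_{S\setminus T_{j-1}}(h)\le e_{S\cap T_{j-1}}(f)+e_{c_j}(f)+\eta.
\]
Now let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:order}
Assign to each cell a vector $u_c$ in a Hilbert space, and let $\sigma^2=\sum_c\|u_c\|^2$. There is an ordering of the cells such that each prefix $T$ has a number $t\in[0,1]$ with
\[
\Big\|\sum_{c\subseteq S}\big(\one\{c\subseteq T\}-t\big)u_c\Big\|\le5\sigma\sqrt\Lambda\qquad\text{for all }S\in\CC.
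\]
\end{lemma}

\begin{proof}
Assume $\sigma>0$. Sort the cells by independent uniform variables $U_c\in[0,1]$. Almost surely, every prefix consists of the cells with $U_c\le t$ for some $t$. Let
\[
Y_S=\sup_{t\in[0,1]}\Big\|\sum_{c\subseteq S}(\one\{U_c\le t\}-t)u_c\Big\|.
\]
Symmetrization with independent uniform signs $\xi_c$ gives $\E Y_S\le2\E\sup_t\|\sum_{c\subseteq S}\xi_c\one\{U_c\le t\}u_c\|$. Given the $U_c$, these sums form a martingale whose final second moment is at most $\sigma^2$. Doob's $L^2$ inequality therefore gives $\E Y_S\le4\sigma$.

Changing $U_c$ changes $Y_S$ by at most $\|u_c\|$. By McDiarmid's inequality, $\Pr[Y_S>4\sigma+\sigma\sqrt\Lambda]\le e^{-2\Lambda}<1/k$. A union bound finishes the proof, since $\Lambda\ge1$.
\end{proof}

\section{Auditability of $\pMC_\tau$ and $\cdMC$}

We first state the testing theorem. Its upper bounds are proved in Section~\ref{sec:upper} and its lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:estimate} treats estimation.

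\begin{theorem}\label{thm:test}
\begin{enumerate}
\item On every domain, $\pMC_\tau$ has an $\eps$-test using
\[
O\Big(\frac{\Lambda+B^{2/3}}{\eps^2}+\frac{\sqrt{\Lambda+B}}{\eps^{5/2}}\Big)
\]
samples. For all $k$ and $\tau$, this bound with $B=\min\{2^k-1,1/\tau\}$ is optimal in the worst case over collections of at most $k$ groups.
\item On every domain, $\dIMC$ has an $\eps$-test using $O(\ell^{2/3}\eps^{-2}+\ell^{1/2}\eps^{-5/2})$ samples. For every prescribed set of $\ell$ membership vectors, this is optimal in the worst case over finite domains, where $\dIMC=\cdMC$.
\item If $M\ge\wdMC$ and $M(p^*)=0$ on all instances, then any $\eps$-test for $M$ needs $\Omega(\Lambda\eps^{-2}+\sqrt\Lambda\,\eps^{-5/2})$ samples in the worst case over collections of $k$ groups.
\end{enumerate}
The tests run in time polynomial in $k$ and the number of samples.
\end{theorem}

\subsection{A Test for $\pMC_\tau$}\label{sec:upper}

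Partition $[0,1]$ into $N$ intervals $I_b$ of length $1/N$. For a set $A$, let $r_A\in\R^N$ have entries $\E[\one_A\one\{f\in I_b\}(y-f)]$. Let $r=(r_c)_c\in\R^{\ell N}$ collect these vectors over all cells. For any finite vector $v$, define
\[
\Phi_K(v)=\min_{v=a+u}\big(|a|_1+\sqrt K\,|u|_2\big).
\]
We show that $\pMC_\tau$ is controlled by the $k$ vectors $r_S$ and by $\Phi_K(r)$. We then show that $\Phi_K(r)$ survives a reduction to $K$ dimensions, however many cells there are.

\begin{lemma}\label{lem:binned}
With $K=\lceil N(\Lambda+B)\rceil$, we have $\pMC_\tau(f)\le3/N+\max_{S\in\CC}|r_S|_1+7\,\Phi_K(r)$.
\end{lemma}

\begin{proof}
Write $r=a+u$, and order the cells by applying Lemma~\ref{lem:order} to the blocks $u_c\in\R^N$. Lemmas~\ref{lem:path} and~\ref{lem:basic}(c) give
\[
\pMC_\tau(f)\le\frac3N+\max_{S,T}|r_{S\cap T}|_1+\max_c|r_c|_1+\sum_cw_c|r_c|_1.
\]
For a prefix $T$ and its number $t$, we have $r_{S\cap T}=t\,r_S+\sum_{c\subseteq S}(\one\{c\subseteq T\}-t)(a_c+u_c)$. By Cauchy--Schwarz,
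\begin{align*}
|r_{S\cap T}|_1&\le|r_S|_1+|a|_1+5\sqrt{N\Lambda}\,|u|_2,\\
|r_c|_1&\le|a|_1+\sqrt N\,|u|_2,\\
\textstyle\sum_cw_c|r_c|_1&\le|a|_1+\sqrt{NB}\,|u|_2.
\end{align*}
Add these bounds and minimize over the decomposition.
\end{proof}

\begin{lemma}\label{lem:hash}
Let $v\in\R^n$. Draw a uniform map $h:[n]\to[K]$ and independent uniform signs $\xi_j$. Define $\tilde v\in\R^K$ by $\tilde v_i=\sum_{h(j)=i}\xi_jv_j$. Then $|\tilde v|_1\ge\Phi_K(v)/32$ with probability at least $1/16$.
\end{lemma}

\begin{proof}
The norm dual to $\Phi_K$ is $\max\{|z|_\infty,|z|_2/\sqrt K\}$. So there is $z\in[0,1]^n$ with $\sum_jz_j^2\le K$ and $\sum_j|v_j|z_j=\Phi_K(v)$. Put
\[
Q_i=\sum_{h(j)=i}z_j^2,\qquad V_i=\Big(\sum_{h(j)=i}v_j^2\Big)^{1/2},\qquad V=\sum_iV_i.
\]
For each $j$ we have $\E Q_{h(j)}\le2$, so $\Pr[Q_{h(j)}>16]\le1/8$. By Markov's inequality, with probability at least $3/4$ the indices with $Q_{h(j)}>16$ carry at most half of $\sum_j|v_j|z_j$. In that event Cauchy--Schwarz gives
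\[
\tfrac12\Phi_K(v)\le\sum_{i:\,Q_i\le16}V_i\sqrt{Q_i}\le4V.
\]
Now condition on $h$. Khintchine's inequality gives $\E|\tilde v|_1\ge V/\sqrt3$, and Minkowski's inequality gives $\E|\tilde v|_1^2\le V^2$. By Paley--Zygmund, $|\tilde v|_1\ge V/(2\sqrt3)\ge V/4$ with probability at least $1/12$.
\end{proof}

We use the closeness tester of Diakonikolas, Gouleakis, Kane, Peebles and Price \cite[Theorem 1.2]{DGKPP}. Given two unknown distributions on $n$ points, it efficiently distinguishes equality from total variation distance at least $\eps$, with error probability $\delta$, using
\begin{equation}\label{eq:closeness}
O\Big(\frac{n^{2/3}\log^{1/3}(1/\delta)}{\eps^{4/3}}+\frac{\sqrt{n\log(1/\delta)}+\log(1/\delta)}{\eps^2}\Big)
\end{equation}
samples.

Suppose we can sample a pair $(J,R)\in[n]\times[-1,1]$, and let $v_j=\E[R\one\{J=j\}]$. Round $R$ to a random sign $\zeta$ with conditional mean $R$. The laws of $(J,\zeta)$ and $(J,-\zeta)$ have total variation distance exactly $|v|_1$. Hence \eqref{eq:closeness} samples distinguish $v=0$ from $|v|_1\ge\eps$. We call this the \emph{residual test} for $v$.

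\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:test}]
Take $N=\lceil8/\eps\rceil$ and $K$ as in Lemma~\ref{lem:binned}. Run the following tests on one shared sample, and reject if any of them rejects.
\begin{enumerate}
\item[(i)] For each $S\in\CC$, run the residual test for $r_S$ with accuracy $\eps/16$ and error probability $1/(6k)$. Here $J$ is the bin of $f(x)$ and $R=\one_S(x)(y-f(x))$.
\item[(ii)] For each of $50$ independent draws of $(h,\xi)$, run the residual test for $\tilde r\in\R^K$ with accuracy $\eps/512$ and error probability $1/300$. Here $J=h(c,b)$ and $R=\xi_{c,b}(y-f(x))$, where $c$ is the cell of $x$ and $b$ is the bin of $f(x)$.
\end{enumerate}
The values of $h$ and $\xi$ need only be drawn for pairs $(c,b)$ that occur in the sample.

Suppose $\pMC_\tau(f)=0$. Then every $e_c(f)$ vanishes, by Theorem~\ref{thm:landscape}. This forces $r=0$, also on infinite domains (see Lemma~\ref{lem:rho}). So all tested vectors vanish, and we reject with probability at most $1/6+1/6$.

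Suppose $\pMC_\tau(f)\ge\eps$. By Lemma~\ref{lem:binned}, either $|r_S|_1\ge\eps/16$ for some $S$, or $\Phi_K(r)\ge\eps/16$. In the first case, (i) rejects with probability at least $5/6$. In the second, Lemma~\ref{lem:hash} shows that (ii) rejects with probability at least $1-(15/16)^{50}-1/300>0.9$.

By \eqref{eq:closeness}, step (i) needs $O(\Lambda\eps^{-2}+\sqrt\Lambda\,\eps^{-5/2})$ samples. Step (ii) needs $O((\Lambda+B)^{2/3}\eps^{-2}+\sqrt{\Lambda+B}\,\eps^{-5/2})$. This proves the upper bound in part 1.

For part 2, Lemma~\ref{lem:basic}(c) gives $\dIMC(f)\le1/N+|r|_1$. One residual test for $r$, with $n=\ell N$ and accuracy $\eps/2$, therefore suffices.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:test}}\label{sec:lower}

Both lower bounds use the same grid. For $\beta\le1/4$, let $N=\lfloor1/(4\beta)\rfloor$ and $v_b=1/4+(2b-1)\beta$ for $b\in[N]$. The intervals $(v_b-\beta,v_b+\beta)$ are disjoint and lie in $[1/4,3/4]$. For signs $s,s'$, the likelihood ratios of $\mathrm{Ber}(v_b+\beta s)$ and $\mathrm{Ber}(v_b+\beta s')$ with respect to $\mathrm{Ber}(v_b)$ have inner product
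\begin{equation}\label{eq:inner}
1+\eta_bss',\qquad\text{where }\eta_b=\frac{\beta^2}{v_b(1-v_b)}\le\eta:=6\beta^2.
\end{equation}
We also use the inequality $4\,\mathrm{TV}^2\le\chi^2$.

\begin{lemma}\label{lem:grid}
Let $s\in\{-1,0,1\}^N$. Suppose that each point of $A$ has $f=v_b$ and $p^*=v_b+\beta s_b$ for some $b$. Then $e_A(f)\ge\frac13\|\one_A(f-p^*)\|_1$.
\end{lemma}

\begin{proof}
Let $\phi=s_b$ on $(v_b-\beta,v_b+\beta)$ and $\phi=0$ elsewhere. Let $g$ be calibrated on $A$, and consider a point of $A$ with $f=v_b$. If $|f-g|<\beta$, then $(p^*-g)\phi(g)\ge\beta|s_b|-|f-g|$. Otherwise $(p^*-g)\phi(g)\ge-\beta-|f-g|\ge\beta-3|f-g|$. In both cases
\[
(p^*-g)\phi(g)\ge|f-p^*|-3|f-g|.
\]
The left side integrates to zero over $A$.
\end{proof}

\begin{proposition}\label{prop:cells}
Fix any $\ell$ distinct nonzero membership vectors. Distinguishing $f=p^*$ from $\dIMC(f)\ge\eps$ requires $\Omega(\ell^{2/3}\eps^{-2}+\ell^{1/2}\eps^{-5/2})$ samples. This holds even if every cell is promised to have mass at least $1/(101\ell)$.
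\end{proposition}

\begin{proof}
\textbf{Instance definition.} Take $\beta=606\eps$ and $\CX=[\ell]\times[N]$, with cells $\{c\}\times[N]$. Let $n=\ell N$ and $f(c,b)=v_b$. Suppose a test uses $m/2$ samples. By padding we may assume $m\ge400$. Put $\lambda=m/n$. Let $q=\lambda$ if $\lambda\le1/200$, and $q=0$ otherwise.

Make each point a \emph{decoy} independently with probability $q$. A decoy has weight $1/m$ and $p^*=f$. Every other point has weight $1/n$. At those points, $p^*=f$ under the null hypothesis, and $p^*=f\pm\beta$ with independent uniform signs under the alternative. To obtain $\mu$, divide the weights by their sum $W$. Note that $W\ge1$.

With probability at least $0.99$ there are at most $100qn\le n/2$ decoys. Then $W\le101$, so every cell has mass at least $1/(101\ell)$, and the non-decoys have total mass at least $1/202$. Under the alternative, Lemma~\ref{lem:grid} applied to each cell then gives $\dIMC(f)\ge\beta/606=\eps$.

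\textbf{Indistinguishability.} Draw $\mathrm{Poi}(mW)$ samples. With probability at least $0.99$ there are enough to run the test. So the laws of the data under the two hypotheses have total variation distance at least $1/3-0.04$.

The sample counts and labels at distinct points are independent, even after averaging over the instance. Consider a point with $f=v_b$, and let $\pi_\lambda$ be the $\mathrm{Poi}(\lambda)$ mass function. By \eqref{eq:inner}, the $\chi^2$ divergence of the alternative from the null for $t$ labels at a non-decoy is $\chi_t=\frac12[(1+\eta_b)^t+(1-\eta_b)^t]-1$. The divergence for all the data at the point is therefore
\[
\Delta=\sum_{t\ge0}\frac{(1-q)^2\pi_\lambda(t)^2}{(1-q)\pi_\lambda(t)+q\pi_1(t)}\,\chi_t.
\]
We have $\sum_tz^t\chi_t/t!=e^z(\cosh(z\eta_b)-1)$. If $q=0$, this gives $1+\Delta=\cosh(\lambda\eta_b)\le\exp(\lambda^2\eta^2/2)$. If $q=\lambda$, it gives
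\[
\Delta\le\sum_t\frac{\pi_\lambda(t)^2}{\lambda\pi_1(t)}\chi_t=\frac{e^{(1-\lambda)^2}}{\lambda}\big(\cosh(\lambda^2\eta_b)-1\big)\le e\lambda^3\eta^2.
\]
In both cases $\ln(1+\Delta)\le100\eta^2\min\{\lambda^2,\lambda^3\}$. The quantity $1+\chi^2$ multiplies over the $n$ points, so
\[
\eta^2\min\{m^2/n,\ m^3/n^2\}=\Omega(1).
\]
Substituting $n=\Theta(\ell/\eps)$ and $\eta=\Theta(\eps^2)$ gives both terms of the bound.
\end{proof}

\begin{proposition}\label{prop:groups}
For each $k\ge2$ there is a collection of $k$ groups for which distinguishing $f=p^*$ from $\wdMC(f)\ge\eps$ requires $\Omega(\eps^{-2}\ln k+\eps^{-5/2}\sqrt{\ln k})$ samples.
\end{proposition}

\begin{proof}
Take $\beta=6\eps$. Let $\mu$ be uniform on $\CX=\{\pm1\}^{k-1}\times[N]$, and let $f(z,b)=v_b$. The groups are $\CX$ and the sets $S_i=\{z_i=1\}$. Under the alternative, draw $i\in[k-1]$ and $s\in\{\pm1\}^N$ uniformly, and put $p^*(z,b)=v_b+\beta s_bz_i$. Lemma~\ref{lem:grid} gives $e_{S_i}(f)\ge\beta/6=\eps$.

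Let $(i',s')$ be an independent copy of $(i,s)$. By \eqref{eq:inner}, the divergence from the null for $m$ samples is
\[
\chi^2=\E\Big(1+\frac{\one\{i=i'\}}{N}\sum_b\eta_bs_bs_b'\Big)^m-1\le\frac{\cosh(m\eta/N)^N-1}{k-1}\le\frac{e^\alpha-1}{k-1},
\]
where $\alpha=\min\{m\eta,\ m^2\eta^2/(2N)\}$. A successful test forces $\chi^2\ge4/9$. Thus $e^\alpha\ge1+\frac49(k-1)\ge k^{4/9}$, which gives the bound.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:test}]
Part 2 is Proposition~\ref{prop:cells}. Part 3 follows from Proposition~\ref{prop:groups} when $k\ge2$, and from Proposition~\ref{prop:cells} with $\ell=1$ when $k=1$.

For part 1, the terms involving $\Lambda$ come from part 3. For those involving $B=\min\{2^k-1,1/\tau\}$, apply Proposition~\ref{prop:cells} with $\lfloor B\rfloor$ cells and accuracy $101\eps$. The promise on the masses gives $w_c\ge1/101$ for every cell. Hence $\pMC_\tau\ge\dIMC/101$ on these instances, by Theorem~\ref{thm:landscape}.
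\end{proof}

\subsection{Estimating $\pMC_\tau$ and $\cdMC$}\label{sec:estimate}

A test is allowed to reject a predictor whose error is tiny but positive. The following estimator also certifies such predictors.

\begin{theorem}\label{thm:estimate}
Let $\delta\in(0,1/2)$. From $O((\Lambda+B)\eps^{-2}\log(1/\delta))$ samples one can compute $\hat\theta\ge0$ such that, with probability at least $1-\delta$,
\[
\hat\theta-\eps\le\pMC_\tau(f)\le O\Big(\sqrt{\hat\theta+\eps}+\big(\tau\Lambda(\hat\theta+\eps)\big)^{1/4}\Big).
\]
For $\tau=0$, this uses $O(\ell\eps^{-2}\log(1/\delta))$ samples and gives $\hat\theta-\eps\le\dIMC(f)\le11\sqrt{\hat\theta+\eps}$.
\end{theorem}

In particular, for $\tau=\eps/\Lambda$ we obtain the quadratic gap familiar from a single group, using $O(\Lambda\eps^{-3}\log(1/\delta))$ samples. The estimator is built from the cumulative residuals
\[
F_A(v)=\E[\one_A\one\{f\le v\}(y-f)],\qquad\rho_A=\int_0^2|F_A(v)|\,dv.
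\]
Note that $|F_A|\le\mu(A)$. The next lemma is proved in Appendix~\ref{app:rho}.

\begin{lemma}\label{lem:rho}
We have $\rho_A/3\le e_A(f)\le6\sqrt{\mu(A)\rho_A}$. If $e_A(f)=0$, then $f$ is calibrated on $A$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Let $\theta=\frac13\max\{\max_{S\in\CC}\rho_S,\ \sum_cw_c\rho_c\}$.

\textbf{Comparing $\theta$ with the metric.} Lemma~\ref{lem:rho} and Theorem~\ref{thm:landscape} give $\theta\le\pMC_\tau(f)$. By Lemma~\ref{lem:rho}, Cauchy--Schwarz and $\mu_c\le w_c\le1$, both $\sum_cw_ce_c(f)$ and $\max_ce_c(f)$ are at most $6\sqrt{3\theta}\le11\sqrt\theta$. For $\tau=0$, this says that $\dIMC(f)\le11\sqrt\theta$.

In general, apply Lemma~\ref{lem:order} in $L^2[0,2]$, with $u_c=F_c$ if $\mu_c<\tau$ and $u_c=0$ otherwise. Then $\sigma^2\le\sum_{\mu_c<\tau}\mu_c\rho_c\le3\tau\theta$. The other cells have weight $1$, so their values $\rho_c$ sum to at most $3\theta$. From $F_{S\cap T}=tF_S+\sum_{c\subseteq S}(\one\{c\subseteq T\}-t)F_c$ we obtain
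\[
\rho_{S\cap T}\le3\theta+3\theta+5\sqrt{6\tau\Lambda\theta}.
\]
Lemmas~\ref{lem:path} and~\ref{lem:rho} now give $\pMC_\tau(f)=O(\sqrt\theta+(\tau\Lambda\theta)^{1/4})$.

\textbf{Estimating $\theta$.} It remains to estimate $\theta$ within $\eps$. Let hats denote quantities computed from the empirical distribution of $m$ samples. Each $\hat F_A(v)$ is unbiased with variance at most $\mu(A)/m$, so $\E(\hat\rho_A-\rho_A)^2\le4\mu(A)/m$. Changing one sample changes $\hat\rho_S$ by at most $4/m$. By McDiarmid's inequality and a union bound, $\max_S|\hat\rho_S-\rho_S|=O(\sqrt{\Lambda/m})$ with probability at least $0.9$.

For $\tau>0$, the map $z\mapsto\min\{1,z/\tau\}$ is concave, nondecreasing and zero at zero. Hence $\E\hat w_c^2\le\E\hat w_c\le w_c$ and $\mu_c|\hat w_c-w_c|\le w_c|\hat\mu_c-\mu_c|$. Both bounds are trivial for $\tau=0$. Since $\rho_c\le2\mu_c$,
\[
\E|\hat w_c\hat\rho_c-w_c\rho_c|\le\E\big[\hat w_c|\hat\rho_c-\rho_c|\big]+\rho_c\,\E|\hat w_c-w_c|\le4\sqrt{w_c\mu_c/m}.
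\]
The sum over cells is at most $4\sqrt{B/m}$. By Markov's inequality, $m=O((\Lambda+B)/\eps^2)$ gives $|\hat\theta-\theta|\le\eps$ with probability at least $0.8$. Take the median of $O(\log(1/\delta))$ independent runs. Finally, for $\tau=0$ we have $B=\ell$ and $\Lambda\le1+\ell$.
\end{proof}

\paragraph{Discussion and Implications.} Choosing $\tau>0$ does give something up. Part 3 of Theorem~\ref{thm:landscape} yields
\[
\dMC(f)\le\dIMC(f)\le\pMC_\tau(f)+\sum_{c:\,\mu_c<\tau}\mu_c,
\]
so $\pMC_\tau$ bounds the $\ell_1$ distance to a multicalibrated predictor only up to the mass of the light cells. Some such loss is unavoidable. On a finite domain, a metric that dominates $\dMC$ and is continuous in $p^*$ also dominates $\cdMC$, by the definition of $\cdMC$. If it vanishes at $f=p^*$, Proposition~\ref{prop:cells} shows that testing it takes $\Omega(2^{2k/3})$ samples in the worst case. The exponential cost thus comes from charging full price for changes on rare intersections. The two landscape properties do not cause it.

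\section{Conclusions and Future Work}

A multicalibration metric can dominate the worst-group error, have no spurious local minima, and be $1$-Lipschitz in the ground truth, while being as cheap to test as the worst-group error itself. The parameter $\tau$ interpolates between this regime and the full intersectional distance.

Three questions remain. First, when $\tau$ is fixed and $\eps\to0$, Theorem~\ref{thm:estimate} has a fourth-power gap, and we do not know whether a quadratic gap is possible with $O(\log k)$ dependence on the number of groups. Second, our repair paths depend on $p^*$, so they do not by themselves give a post-processing algorithm. Third, on infinite domains our results concern $\dIMC$ and $\pMC_\tau$. We make no claim about when the identity $\cdMC=\dIMC$ extends to them.

\begin{thebibliography}{99}

\bibitem{AR} A. Ambrosetti and P. Rabinowitz. Dual variational methods in critical point theory and applications. \emph{J. Funct. Anal.}, 14, 1973.

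\bibitem{BCG} E. Blais, C. Canonne and T. Gur. Distribution testing lower bounds via reductions from communication complexity. \emph{CCC}, 2017.

\bibitem{BGHN} J. B{\l}asiok, P. Gopalan, L. Hu and P. Nakkiran. A unifying theory of distance from calibration. \emph{STOC}, 2023.

\bibitem{CDVV} S. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}, 2014.

\bibitem{CCF} M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.

\bibitem{CLNR} N. Collina, J. Lu, G. Noarov and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

\bibitem{DDHLS} N. Derhake, S. Devic, D. Hansen, K. Liu and V. Sharan. Auditability and the landscape of distance to multicalibration. \emph{ITCS}, 2026. Statement numbers refer to arXiv:2509.16930.

\bibitem{DGKPP} I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles and E. Price. Optimal testing of discrete distributions with high probability. \emph{STOC}, 2021. arXiv:2009.06540.

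\bibitem{DK} I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016.

\bibitem{Eke} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47, 1974.

\bibitem{GSTT} P. Gopalan, K. Stavropoulos, K. Talwar and P. Tankala. The importance of being smoothly calibrated. arXiv:2603.16015, 2026.

\bibitem{Guy} I. Guy, D. Haimovich, F. Linder, N. Okati, L. Perini, N. Tax and M. Tygert. Measuring multi-calibration. arXiv:2506.11251, 2025.

\bibitem{HKRR} U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.

\bibitem{HJTY} L. Hu, A. Jambulapati, K. Tian and C. Yang. Testing calibration in nearly-linear time. \emph{NeurIPS}, 2024.

\bibitem{Pan} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inf. Theory}, 54, 2008.

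\bibitem{Qiao} M. Qiao. Computational and statistical hardness of calibration distance. arXiv:2603.18391, 2026.

\end{thebibliography}

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

For (a), the Lipschitz bound is the triangle inequality. Predictors calibrated on two disjoint sets glue to a predictor calibrated on their union, which gives subadditivity.

For (b) and (c), assume $\mu(A)>0$ and take conditional expectations under $\CD|_A$. By the tower rule, $\E[p^*\mid V]$ is calibrated on $A$ for every measurable real function $V$ of $x$.

For (b), put $g'=\E[p'\mid g]$. Since $g=\E[p\mid g]$, we have $g'-g=\E[p'-p\mid g]$, and Jensen's inequality gives the bound.

For (c), let $V$ be the index of the bin containing $f(x)$. Put $g=\E[p^*\mid V]$ and $\bar f=\E[f\mid V]$. Then $|f-\bar f|\le s$ on $A$, and $\|\one_A(g-\bar f)\|_1$ is exactly the sum in the statement. \qed

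\subsection{Proof of Part 4 of Theorem~\ref{thm:landscape}}\label{app:minimal}

Parts 1--3 show that $\pMC_\tau$ has the listed properties. Let $M$ be any function that has them. By continuity and Theorem~\ref{thm:source}, it suffices to prove $\pMC_\tau\le M$ for those $p^*$ at which every multicalibrated predictor lies in $Z$. Fix such a $p^*$, a predictor $f$, and $\eta\in(0,1)$.

Call a step $g\to h$ \emph{admissible} if
\[
\|g-h\|_1\le\eta\qquad\text{and}\qquad M(h)+(1-\eta)\|g-h\|_w\le M(g).
\]
Let $g_0=f$, and let $g_{i+1}$ minimize $M$ over the nonempty compact set of admissible steps from $g_i$. The first $j$ steps have total length at most $(M(f)-M(g_j))/(1-\eta)$. So $g_i$ converges to some $g_\infty$, and $M(g_i)$ decreases to $M(g_\infty)$.

Suppose $M(g_\infty)>0$. By \eqref{eq:slope}, some step $g_\infty\to h$ satisfies both inequalities strictly. Then $g_i\to h$ is admissible for large $i$, so $M(g_{i+1})\le M(h)<M(g_\infty)$, a contradiction. Hence $\wdMC(g_\infty)\le M(g_\infty)=0$. By Lemma~\ref{lem:rho}, $g_\infty$ is multicalibrated, and so it lies in $Z$.

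Choose $i$ with $\|g_i-g_\infty\|_1\le\eta$, and consider the repair path through $g_0,\dots,g_i,g_\infty$. On the segment leaving $g_j$, its height is at most
\[
M(g_j)+\eta+\frac{M(f)-M(g_j)}{1-\eta}+\eta\le\frac{M(f)}{1-\eta}+2\eta.
\]
Letting $\eta\to0$ gives $\pMC_\tau(f)\le M(f)$. \qed

\subsection{Proof of Lemma~\ref{lem:rho}}\label{app:rho}

If $g$ is calibrated on $A$, then
\[
F_A(v)=\E\Big[\one_A\Big((g-f)\one\{f\le v\}+(y-g)\big(\one\{f\le v\}-\one\{g\le v\}\big)\Big)\Big].
\]
Integrating absolute values over $v\in[0,2]$ gives $\rho_A\le3\|\one_A(f-g)\|_1$, and hence $\rho_A\le3e_A(f)$.

If $e_A(f)=0$, then $\rho_A=0$, so the right-continuous function $F_A$ vanishes on $[0,1]$. The signed measure $I\mapsto\E[\one_A\one\{f\in I\}(y-f)]$ is then zero, which means that $f$ is calibrated on $A$.

For the upper bound, fix an integer $n\ge1$ and draw $U$ uniformly from $[0,1/n)$. Let $t_j=U+j/n$ for $0\le j\le n$. Apply Lemma~\ref{lem:basic}(c) to the intervals $[0,t_0],(t_0,t_1],\dots,(t_{n-1},t_n]$, intersected with $[0,1]$. Averaging over $U$ gives
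\[
e_A(f)\le\frac{\mu(A)}n+2\,\E\sum_{j=0}^n|F_A(t_j)|\le\frac{\mu(A)}n+2n\rho_A.
\]
If $\rho_A=0$, let $n\to\infty$. Otherwise take $n=\lceil\sqrt{\mu(A)/\rho_A}\,\rceil$. Since $\rho_A\le2\mu(A)$, the right side is at most $(3+2\sqrt2)\sqrt{\mu(A)\rho_A}\le6\sqrt{\mu(A)\rho_A}$. \qed

\end{document}
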